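# Learning Gaussian Graphical Models of Any Degree under Total Positivity at the Exact Sample Threshold, in Polynomial Time and without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the graph of a $p$-dimensional Gaussian distribution that is multivariate totally positive of order 2 (MTP₂) from $N$ samples. Wang, Roy and Uhler gave a tuning-free estimator that is consistent under bounded degree, bounded local eigenvalues and edge strengths of order $\sqrt{(\log p)/N^{3/4}}$. We give a tuning-free estimator that runs in time $O(p^2N^3)$ and needs no condition on degrees or eigenvalues. If $\rho_{(1)}\le\rho_{(2)}\le\cdots$ are the partial correlations on the edges, it recovers the graph from $\max\{(1+\epsilon)N^*,C_\epsilon\log p\}$ samples, where
$$N^*=\max_r\frac{(2\sqrt{\log p}+\sqrt{2\log r})^2}{\rho_{(r)}^2}.$$
This is minimax optimal, including the constant, for every profile of edge strengths with $\rho_{(1)}\to0$. The result covers hubs of degree of order $N/\log p$. The main tool is a sequential screening procedure that draws its conditioning sets at random from multiplicative weights.

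## 1 Introduction

A Gaussian graphical model records which pairs of variables remain dependent after all other variables are accounted for. In genomics, finance and neuroscience the graph must often be learned from fewer samples than variables. It is then important to know how many samples are needed, and whether that number suffices for an efficient method that knows nothing about the graph.

This paper answers these questions for MTP₂, or attractive, models, in which every partial correlation is nonnegative. Write $d$ for the maximum degree and $\kappa$ for the smallest partial correlation on an edge.

Methods for general Gaussian models make one of two compromises. Those based on $\ell_1$ penalties are fast, but their guarantees need incoherence or eigenvalue conditions (Meinshausen and Bühlmann, 2006; Ravikumar et al., 2011; Ren et al., 2015). Exhaustive search avoids such conditions but takes time $p^{O(d)}$ (Misra et al., 2020). Most methods of either kind also have parameters whose correct values depend on the unknown model.

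Under MTP₂, Wang, Roy and Uhler (2020) removed the need for tuning by testing the signs of empirical partial correlations. Their theorem assumes bounded degree and bounded eigenvalues of small submatrices. Its error bound is small when $N\gtrsim(\kappa^{-2}\log p)^{4/3}+(\log p)^9$, and the algorithm takes time $p^{O(d)}$. Kelner et al. (2020) removed the eigenvalue conditions, using parameters set from $d$ and $\kappa$. They need $O(d\kappa^{-2}\log(1/\kappa)\log p)$ samples in polynomial time, or the optimal order $O(\kappa^{-2}\log p)$ in time $O(p^{d+1})$.

We make three contributions:

1) We give a tuning-free algorithm whose running time is a fixed polynomial in $N$ and $p$.

2) We bound its error for every MTP₂ Gaussian model by a sum of Gaussian tail terms, one for each edge. To first order, these are the errors of an oracle that tests each pair while knowing the rest of the graph.

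3) We show that the resulting sample size $N^*$ is the exact minimax threshold for every profile of edge strengths whose weakest edge tends to zero. A single algorithm attains all of these thresholds, at every degree that total positivity allows.

## 2 Preliminaries and Related Work

**Gaussian graphical models:** The rows of $\hat X\in\mathbb R^{N\times p}$ are independent copies of $X\sim\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ and $\Theta=\Sigma^{-1}$. The graph $G=([p],E)$ joins $i\ne j$ when $\Theta_{ij}\neq0$, and $\mathrm{adj}_i$ is the set of neighbors of $i$.

We write $\Sigma^S$ for the conditional covariance given $X_S$, and $\rho_{ij\mid S}$ for the corresponding correlation. The *strength* of $e=\{i,j\}$ is $\rho_e=\rho_{ij}=-\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. We put $\tilde\rho=\rho/\sqrt{1-\rho^2}$.

Given $r$ rows of data, $\hat\rho_{ij\mid S}$ is the cosine between columns $i$ and $j$ after the columns in $S$ are projected out. The Student statistic is
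$$t_{ij\mid S}=\sqrt{r-|S|-1}\;\hat\rho_{ij\mid S}\big/\sqrt{1-\hat\rho_{ij\mid S}^2}.$$

**MTP₂ distributions:** A Gaussian distribution is MTP₂ exactly when $\Theta_{ij}\le0$ for all $i\ne j$ (Karlin and Rinott, 1983). We assume this throughout.

We build on two known properties. First, $\rho_{ij\mid S}\ge\rho_{ij}$ for every $S$ (Wang, Roy and Uhler, 2020). Second, conditional variances are supermodular in the conditioning set (Kelner et al., 2020; earlier, for free fields, Mahalanabis and Štefankovič, 2012, and Ma et al., 2013). Appendix A derives the versions we need from the walk expansion of Malioutov et al. (2006). Kelner et al. also observed that $d\le\kappa^{-2}$.

**Algorithms for learning Gaussian graphical models:** Order $\kappa^{-2}\log p$ samples are necessary (Wang, Wainwright and Ramchandran, 2010). Exact constants of the same form as $N^*$ are known for support recovery in the Gaussian sequence model (Butucea et al., 2018).

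For graphical models with bounded spectrum, Ren et al. (2015) approximate an oracle statistic up to an error of order $d\log p/N$, and threshold it with a data-driven rule. That error is negligible on the scale $\sqrt{(\log p)/N}$ when $d=o(\sqrt{N/\log p})$. We use the same kind of oracle comparison, but allow $d$ of order $N/\log p$ and any spectrum.

Klivans and Meka (2017) and Chaturvedi and Scarlett (2020) learn graphical models by multiplicative weights. Their weights estimate regression coefficients, whereas ours define a law from which conditioning sets are drawn. Our update is the linear one studied by Cesa-Bianchi et al. (2007). That conditioning on a random set weakens correlations is the pinning principle of Montanari (2008) and Raghavendra and Tan (2012). Screening and then pruning on separate samples follows Wasserman and Roeder (2009).

**Learning without tuning parameters:** The maximum likelihood estimator under MTP₂ needs no penalty (Slawski and Hein, 2015). Soloff et al. (2020) bound its Stein loss, which does not yield graph recovery. Lyu et al. (2026) screen by approximate cross-validation and then test each pair given the union of its estimated neighborhoods, as our last step does. They assume a bounded condition number and strengths of order $N^{-\gamma}$ with $\gamma<1/2$.

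## 3 Algorithm and Consistency Guarantees

We first describe the algorithm and then state its guarantee.

Set $L=\log p$. The analysis holds for any $L\ge\log p$, and a larger $L$ gives higher confidence. All other quantities are explicit functions of $N$ and $L$. Put
$$M=N/L,\qquad h=\min(L,M),\qquad \delta=L^{-1}+M^{-1/2},\qquad\eta=\delta\log h,\qquad c_0=10^{-3}.$$
The sample is split into $N_1=\lfloor\beta N\rfloor$ and $N_2=N-N_1$ rows, where
$$\nu=\min\Big(1,\frac{\log M}L\Big),\quad a=\sqrt{2-2\nu},\quad b=\sqrt\nu,\quad\bar\sigma=\sqrt{2+2\nu},\quad\beta=\frac{(\bar\sigma+a)^2}{(\bar\sigma+a)^2+(\bar\sigma+b)^2}.$$
The screening step uses
$$k=\lfloor h^{1/40}\rfloor,\quad n=\lfloor M/k^8\rfloor,\quad m=\lceil n/k\rceil,\quad R=k^{21},\quad J=\Big\lfloor\frac{N_1/R-Rm}{n+m}\Big\rfloor,$$
together with $T=RJ$, $\alpha=a+c_0/2$, $\theta=\alpha\sqrt{L/T}$ and $\psi(x)=\max(-k,\min(k,x))$.

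To *reduce a data block $Z$ by $S$ to $r$ rows* is to replace it by $Q^\top Z$. Here $Q$ has $r$ orthonormal columns orthogonal to the columns $Z_S$, and is computed from a QR decomposition of $Z_S$ alone. If the rows of $Z$ are i.i.d. $\mathcal N(0,\Sigma^U)$, conditioning on $Z_S$ shows that the reduced rows are i.i.d. $\mathcal N(0,\Sigma^{U\cup S})$.

---

**Algorithm 1: Structure learning by screening, pruning and testing**

**Input:** $\hat X\in\mathbb R^{N\times p}$. **Output:** a graph $\hat G$.

1. For each $i$, run Algorithm 2 on the first $N_1$ rows $\lceil7L\rceil$ times, with independent random draws. Let $W_i$ be the set of nodes returned by at least half of the runs.
2. On the last $N_2$ rows, compute $B_i=\{j\in W_i:\ t_{ij\mid W_i\setminus\{j\}}\ge(b+c_0/2)\sqrt L\}$.
3. For each pair let $D_{ij}=(B_i\cup B_j)\setminus\{i,j\}$. Using all $N$ rows, put $\{i,j\}$ in $\hat G$ if $\hat\rho_{ij\mid D_{ij}}\ge(2+\eta)\sqrt{L/N}$.

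---

**Algorithm 2: Screening at node $i$**

1. Set $U=\emptyset$ and $\mathcal A=[p]\setminus\{i\}$, and let $\pi$ be uniform on $\mathcal A$.
2. Repeat for $R$ epochs:
   - (a) Take the next $J(n+m)+Rm$ rows, reduce them by $U$ to $J(n+m)$ rows, and cut these into $J$ equal batches.
   - (b) For each batch in turn, perform one *step*. Draw $m$ nodes independently from $\pi$, call their set $S$, and remove $S$ from $\mathcal A$. Reduce the batch by $S$ to $n$ rows. For $l\in\mathcal A$, compute $Y_l=\psi(t_{il\mid\emptyset})$ on these rows and multiply $\pi_l$ by $1+\theta Y_l$. Renormalize $\pi$ on $\mathcal A$. If $\mathcal A$ is empty, take $S=\emptyset$ and skip the update.
   - (c) Choose one of the $J$ sets $S$ of this epoch uniformly at random and add it to $U$.
3. Return every node that was drawn, and every $l\in\mathcal A$ with $\pi_l>1/M$.

---

The intuition is as follows. A neighbor of $i$ keeps at least its full strength under any conditioning, so its weight grows until it is drawn. The total weight barely grows, because conditioning on a sample from $\pi$ removes most of the correlation between $X_i$ and a further draw from $\pi$. Each conditioning set is independent of the batch on which it is used, so no union bound over neighborhoods is needed.

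Step 2 then leaves so few false neighbors that Step 3 can reuse the whole sample. This is why splitting the sample costs nothing in the constant.

**Condition 3.1.** $L\ge\log p$ and $\min(L,N/L)\ge C_0$, where $C_0$ is a sufficiently large absolute constant.

This condition does not involve the distribution. The distribution enters only through
$$\Psi=\sum_{e\in E}\exp\Big\{-\tfrac12\big(\sqrt N\rho_e-(2+2\eta)\sqrt L\big)_+^2\Big\}.$$

**Condition 3.2.** $\Psi<1$.

Condition 3.2 is used only in the intermediate results, since the main bound is trivial when it fails.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. Except in Section 4 and Appendix F, $o(1)$ is bounded by a function of $h$ alone that vanishes as $h\to\infty$. For example, $\eta=o(1)$.

**Theorem 3.3.** *Under Condition 3.1, Algorithm 1 uses $O(p^2N^3)$ arithmetic operations, and for every MTP₂ Gaussian distribution*
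$$\Pr(\hat G\ne G)\le\Psi+\frac{p^2e^{-2L}}{\sqrt L}+e^{-cL}.\tag{1}$$
*In particular, let $L=\log p$, let $\rho_{(1)}\le\dots\le\rho_{(|E|)}$ be the edge strengths, and put*
$$N^*=\max_{1\le r\le|E|}\frac{(2\sqrt{\log p}+\sqrt{2\log r})^2}{\rho_{(r)}^2},\tag{2}$$
*with $N^*=0$ for the empty graph. For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ such that, if $p\ge C_\epsilon$ and $N\ge\max\{(1+\epsilon)N^*,C_\epsilon\log p\}$, then $\Pr(\hat G\neq G)\le2/\sqrt{\log p}$.*

**Remark 3.1.** For a nonempty graph, $4\le\kappa^2N^*/\log p\le16$. The value is 4 if one edge has strength $\kappa$ and all others have strength at least $2\kappa$. It is $6+4\sqrt2$ for a graph with $p$ edges of equal strength. The algorithm is not told which case it faces.

**Remark 3.2.** Wang, Roy and Uhler assume $\kappa\ge c_\rho\sqrt{(\log p)/N^{3/4}}$. Suppose this holds for a nonempty graph, with $c_\rho$ and $N$ above an absolute constant, and take $L=N^{1/4}\log p$. Then $M\ge c_\rho^2$ and $\sqrt N\kappa\ge c_\rho\sqrt L$, so (1) is at most $3p^{-cN^{1/4}}$. Their bound is at best $p^{-\tau}+p^2e^{-CN^{1/9}}$, with model-dependent $\tau$ and $C$. Their conditions on the degree, on the eigenvalues and on the minimum size of $p$ are not needed.

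**Proof of Theorem 3.3:** We show that each $B_i$ contains all neighbors of $i$ and few other nodes. We then compare Step 3 with an oracle. The supporting results are proved in the appendices.

**Theorem 3.4 (False negative rate).** *Under Conditions 3.1 and 3.2, with probability at least $1-e^{-cL}$, $\mathrm{adj}_i\subseteq B_i$ for all $i$.*

**Theorem 3.5 (False positive rate).** *There is an absolute constant $C_1$ such that, under Conditions 3.1 and 3.2, with probability at least $1-e^{-cL}$,*
$$|B_i\setminus\mathrm{adj}_i|\le f:=\lceil C_1(1+\sqrt M/L)\rceil\quad\text{for all }i.$$

Theorem 3.4 rests on the next lemma, which is the core of the paper. It concerns one edge and assumes nothing about the others.

**Lemma 3.6.** *Under Condition 3.1, $|W_i|=o(N)$ always. If $0\le\sigma\le2$ and $\sqrt{N_1}\rho_{ij}\ge(a+\sigma+c_0)\sqrt L$, then*
$$\Pr(j\notin W_i)\le e^{-\sigma^2L/2-cL}.$$

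The two levels of Algorithm 2 are needed for this lemma. A set $S$ must be much smaller than its batch, or it wastes a constant fraction of the sample. So small a set may leave much correlation behind. When that happens, however, it explains part of the variance of $X_i$. Keeping one set per epoch makes this progress permanent, and the total progress is bounded.

The oracle conditions on $D^*_{ij}=(\mathrm{adj}_i\cup\mathrm{adj}_j)\setminus\{i,j\}$. By the Markov property, $\rho_{ij\mid D_{ij}^*}=\rho_{ij}$.

**Lemma 3.7.** *Under Conditions 3.1 and 3.2, with probability at least $1-e^{-L}$, every pair $i,j$ and every $F\subseteq[p]\setminus\{i,j\}$ with $|F|\le2f$ satisfy, on the full sample,*
$$|\hat\rho_{ij\mid D^*_{ij}\cup F}-\hat\rho_{ij\mid D^*_{ij}}|\le C\delta\sqrt{L/N}.$$

*Proof of Theorem 3.3.* A run of Algorithm 2 costs $O(pN^2)$, and there are $O(pL)$ runs. Each of the $O(p^2)$ later statistics costs $O(N^3)$. This gives the running time.

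For (1) we may assume $\Psi<1$. Then $|D_{ij}^*|\le N/(2L)$ by (3) in Appendix A. Write $t^*=t_{ij\mid D^*_{ij}}$. This is an increasing function of $\hat\rho_{ij\mid D^*_{ij}}$, and it equals $(y+O(\delta))\sqrt L$ when $\hat\rho_{ij\mid D^*_{ij}}=y\sqrt{L/N}$ with $0\le y\le3$.

The events of Theorems 3.4 and 3.5 and Lemma 3.7 hold together with probability at least $1-e^{-cL}$. On them, a false edge requires $t^*\ge(2+\eta-C\delta)\sqrt L$, and a missed edge requires $t^*\le(2+\eta+C\delta)\sqrt L$.

We bound these two events by the Student tail bounds of Lemma B.1, using $\delta=o(\eta)$. For a non-edge the probability is at most $e^{-2L}/\sqrt L+4e^{-4L}$. For an edge $e$, put $y_e=\min(3,\sqrt M\rho_e-2-2\eta)>0$. Since
$$\sqrt{N-|D^*_{ij}|}\,\rho_e\ge(2+2\eta+y_e-C\delta)\sqrt L,$$
the probability is at most $e^{-y_e^2L/2}+4e^{-4L}$. Finally, $\sum_ee^{-y_e^2L/2}\le\Psi+p^2e^{-9L/2}$, so a union bound gives (1).

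For the last claim, choose $C_\epsilon$ so that Condition 3.1 holds and $2\eta\le\epsilon/3$. As $\sqrt{1+\epsilon}\ge1+\epsilon/3$,
$$\sqrt N\rho_{(r)}-(2+2\eta)\sqrt L\ge\sqrt{2\log r}+\epsilon\sqrt L/3.$$
Hence $\Psi\le p^{-\epsilon^2/18}\sum_{r\le p^2}1/r$. The claim follows from (1) after enlarging $C_\epsilon$. ∎

## 4 Minimax Optimality

We now show that (2) cannot be lowered. A *profile* is a sequence $\boldsymbol\kappa=(\kappa_1\le\dots\le\kappa_K)$ in $(0,1)$ with $1\le K\le p^2$ and $\sum_r\kappa_r\le p/2$. By Lemma A.1, the sorted strengths of every MTP₂ model with an edge form a profile.

Let $\mathcal M(\boldsymbol\kappa)$ consist of the MTP₂ Gaussian models with $|E|\le K$ and $\rho_{(r)}\ge\kappa_r$ for all $r\le|E|$. Define $N^*(\boldsymbol\kappa)$ by (2), with $\kappa_r$ in place of $\rho_{(r)}$ and the maximum taken over $r\le K$.

**Theorem 4.1.** *Fix $\epsilon\in(0,1)$, and consider any sequence of profiles with $p\to\infty$ and $\kappa_1\to0$.*

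*(a) If $N\ge(1+\epsilon)N^*(\boldsymbol\kappa)$, then Algorithm 1 with $L=\log p$ satisfies $\sup_{\mathcal M(\boldsymbol\kappa)}\Pr(\hat G\ne G)\to0$.*

*(b) If $N\le(1-\epsilon)N^*(\boldsymbol\kappa)$, then $\inf_{\tilde G}\sup_{\mathcal M(\boldsymbol\kappa)}\Pr(\tilde G\ne G)\to1$. The infimum is over all estimators, including those that know $\boldsymbol\kappa$.*

Part (a) follows from Theorem 3.3, because $N^*(\boldsymbol\kappa)/\log p\ge4/\kappa_1^2\to\infty$. Part (b) is proved in Appendix F. It adapts the familiar sequence-model argument that some absent coordinate looks stronger than some present one.

## 5 Discussion

For MTP₂ Gaussian models with weak edges, the minimax sample size is attained to first order in polynomial time and without knowledge of any model parameter. High degree and ill conditioning carry no cost.

The result has two limitations. The absolute constants are very large and have not been optimized. The algorithm is therefore a theoretical construction, and we make no claim about its performance at practical sizes. Also, when all strengths stay bounded away from zero, Theorem 3.3 gives $O(\log p)$ samples but does not identify the best constant.

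## References

- C. Butucea, M. Ndaoud, N. Stepanova and A. Tsybakov (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- A. Chaturvedi and J. Scarlett (2020). Learning Gaussian graphical models via multiplicative weights. *AISTATS*.
- K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- S. Karlin and Y. Rinott (1983). M-matrices as covariance matrices of multinormal distributions. *Linear Algebra Appl.* 52/53.
- J. Kelner, F. Koehler, R. Meka and A. Moitra (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.
- A. Klivans and R. Meka (2017). Learning graphical models using multiplicative weights. *FOCS*.
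- B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Z. Lyu, M. Kolar and B. Aragam (2026). Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822.
- Y. Ma, R. Garnett and J. Schneider (2013). Σ-optimality for active learning on Gaussian random fields. *NeurIPS*.
- S. Mahalanabis and D. Štefankovič (2012). Subset selection for Gaussian Markov random fields. Preprint.
- D. Malioutov, J. Johnson and A. Willsky (2006). Walk-sums and belief propagation in Gaussian graphical models. *JMLR* 7.
- N. Meinshausen and P. Bühlmann (2006). High-dimensional graphs and variable selection with the lasso. *Ann. Statist.* 34.
- S. Misra, M. Vuffray and A. Lokhov (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.
- A. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
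- P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- P. Ravikumar, M. Wainwright, G. Raskutti and B. Yu (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.
- Z. Ren, T. Sun, C.-H. Zhang and H. Zhou (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.
- M. Slawski and M. Hein (2015). Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields. *Linear Algebra Appl.* 473.
- J. Soloff, A. Guntuboyina and M. Jordan (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- W. Wang, M. Wainwright and K. Ramchandran (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. *ISIT*.
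- Y. Wang, U. Roy and C. Uhler (2020). Learning high-dimensional Gaussian graphical models under total positivity without adjustment of tuning parameters. *AISTATS*; arXiv:1906.05159.
- L. Wasserman and K. Roeder (2009). High-dimensional variable selection. *Ann. Statist.* 37.

## Appendix

The algorithm and all partial correlations are invariant under positive rescaling of the variables. We therefore take $\Theta=I-A$, where $A_{ii}=0$ and $A_{ij}=\rho_{ij}\ge0$. Let $\bar\Phi$ be the standard normal upper tail.

Besides the inequalities of Hoeffding and Bernstein, we use four standard facts (Laurent and Massart, 2000; Davidson and Szarek, 2001; Vershynin, 2018).

- **(T1)** $\Pr(|\chi_r^2-r|>2\sqrt{rx}+2x)\le2e^{-x}$.
- **(T2)** A 1-Lipschitz function of a Gaussian vector whose covariance has norm at most $v$ exceeds its mean by more than $\sqrt{2vx}$ with probability at most $e^{-x}$.
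- **(T3)** For $w\le r$, the singular values of an $r\times w$ standard Gaussian matrix lie within $\sqrt w+x$ of $\sqrt r$ with probability at least $1-2e^{-x^2/2}$.
- **(T4)** If centered Gaussian families satisfy $\mathbb E(g_x-g_y)^2\ge\mathbb E(g'_x-g'_y)^2$ for all $x,y$, then $\mathbb E\max_xg_x\ge\mathbb E\max_xg'_x$.

## A Additional Discussion of Condition 3.2

We record the consequences of total positivity, and then show that Condition 3.2 leaves enough signal for both parts of the sample.

For a fixed node $i$ and $S\not\ni i$, let $u(S)=1/\operatorname{Var}(X_i\mid X_S)\in(0,1]$.

**Lemma A.1.**

*(a) For $W\subseteq[p]$, let $A^W$ have zero diagonal and off-diagonal entries $\rho_{jl\mid W\setminus\{j,l\}}$ for $j,l\in W$. Then $A^W$ is entrywise nonnegative and $\|A^W\|<1$. In particular, each row has Euclidean norm less than 1, and $\sum_{e\in E}\rho_e<p/2$.*

*(b) The increment $u(S\cup\{l\})-u(S)$ is nonnegative and nonincreasing in $S$. For $l\notin S\cup\{i\}$,*
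$$\tilde\rho_{il\mid S}^{\,2}=\frac{u(S\cup\{l\})-u(S)}{u(S)}\ge\frac{\rho_{il}^2}{u(S)}.$$

*Proof.* Since $I-A\succ0$ and $A$ is nonnegative, Perron–Frobenius gives $\|A\|<1$. With $V=[p]\setminus W$,
$$(\Sigma_{WW})^{-1}=I-A_{WW}-\sum_{r\ge0}A_{WV}A_{VV}^rA_{VW}.$$
This matrix is positive definite and has nonpositive off-diagonal entries. Scaled to unit diagonal, it equals $I-A^W$, so Perron–Frobenius applies again. Also $2\sum_e\rho_e=\mathbf 1^\top A\mathbf 1<p$. This proves (a).

Give each walk $i,v_1,\dots,v_r,i$, with $r\ge1$ and all $v$'s different from $i$, the product of the entries of $A$ along it as its weight. The display with $W=S\cup\{i\}$ shows that $1-u(S)$ is the total weight of the walks avoiding $S$. The increment in (b) is therefore the weight of the walks that avoid $S$ and visit $l$. It is nonincreasing in $S$, and for $l\notin S$ it includes the walk $i,l,i$ of weight $\rho_{il}^2$. The identity follows from $u(S)=(1-\rho_{il\mid S}^2)\,u(S\cup\{l\})$. ∎

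Under Condition 3.2 every edge has $\rho_e>(2+2\eta)/\sqrt M$, so Lemma A.1(a) gives
$$d\le M/4,\qquad|E|\le p\sqrt M.\tag{3}$$
Degrees of order $M$ do occur: a star with $d$ edges of strength $\kappa$ is a valid model whenever $d\kappa^2<1$.

Put $\sigma_e=\min(\bar\sigma,\sqrt M\rho_e-2)\in(0,2]$. We have $|E|\le e^{(1+\nu)L}$, by (3) if $\nu<1$ and by $|E|\le p^2$ if $\nu=1$. Hence
$$\sum_{e\in E}e^{-\sigma_e^2L/2}\le\Psi+|E|e^{-(1+\nu)L}\le2.\tag{4}$$

**Lemma A.2.** *We have $1/4\le\beta\le4/5$. Under Conditions 3.1 and 3.2, every edge satisfies*
$$\sqrt{N_1}\rho_e\ge(a+\sigma_e+c_0)\sqrt L,\qquad\sqrt{N_2}\rho_e\ge(b+\sigma_e+c_0)\sqrt L.$$

*Proof.* The range of $\beta$ follows from $\bar\sigma+a\in[2,2\sqrt2]$ and $\bar\sigma+b\in[\sqrt2,3]$. By Cauchy–Schwarz, $a+b\le\sqrt3$. Thus
$$(2+\bar\sigma)^2-(\bar\sigma+a)^2-(\bar\sigma+b)^2=2\bar\sigma(2-a-b)-\nu\ge2(2-\sqrt3)\sqrt{2+2\nu}-\nu.$$
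The right side is concave in $\nu$ and exceeds $0.07$ at both $\nu=0$ and $\nu=1$. Since $(2+\bar\sigma)^2\le16$, it follows that $\sqrt\beta\ge1.002\,(\bar\sigma+a)/(\bar\sigma+2)$.

The function $x\mapsto(x+a)/(x+2)$ is increasing and exceeds $0.4$ at $\bar\sigma$. Therefore $\sqrt\beta\,(2+\sigma_e)\ge a+\sigma_e+0.0016$. The same argument applies with $1-\beta$ and $b$ in place of $\beta$ and $a$. Now use $\sqrt N\rho_e\ge(2+\sigma_e)\sqrt L$. Rounding $N_1$ costs a factor $1-o(1)$. ∎

## B Proof of Lemma 3.6

### B.1 Student statistics and random conditioning sets

**Lemma B.1.** *Fix $i$ and $S\not\ni i$, and compute the statistics from $n'+|S|$ independent rows, where $n'\ge2$. For $l\notin S\cup\{i\}$,*
$$t_{il\mid S}=\frac{g_l+\sqrt{n'}\,\tilde\rho_{il\mid S}\,\chi}{s_l}.\tag{5}$$
*For each $l$, the variables $g_l\sim\mathcal N(0,1)$, $n'\chi^2\sim\chi^2_{n'}$ and $(n'-1)s_l^2\sim\chi^2_{n'-1}$ are independent. Moreover, $\mathbb Eg_lg_{l'}=\rho_{ll'\mid S\cup\{i\}}$.*

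*If Condition 3.1 holds, $n'\ge N/10$ and $x,y\in[0,6]$, then*
$$\Pr(t_{il\mid S}\le y\sqrt L)\le\bar\Phi\big((x-y-CM^{-1/2})\sqrt L\big)+4e^{-4L}\quad\text{if }\sqrt{n'}\tilde\rho_{il\mid S}\ge x\sqrt L,$$
$$\Pr(t_{il\mid S}\ge y\sqrt L)\le\bar\Phi\big((y-CM^{-1/2})\sqrt L\big)+4e^{-4L}\quad\text{if }\rho_{il\mid S}=0.$$

*Proof.* Reduce the data by $S$ to $n'$ rows. After scaling, column $i$ is a standard Gaussian vector $z$, and column $l$ is $\tilde\rho_{il\mid S}z+\xi_l$. The $\xi_l$ are standard Gaussian vectors, jointly independent of $z$, with correlations $\rho_{ll'\mid S\cup\{i\}}$.

Take $g_l=\langle z,\xi_l\rangle/\|z\|$ and $\chi=\|z\|/\sqrt{n'}$. Let $\sqrt{n'-1}\,s_l$ be the length of the part of $\xi_l$ orthogonal to $z$. This gives (5). By (T1), $\chi$ and $s_l$ are within $CM^{-1/2}$ of 1 outside an event of probability $4e^{-4L}$, which gives the tail bounds. ∎

Next fix $U\not\ni i$ and a probability vector $\pi$ supported outside $U\cup\{i\}$. Let $S$ be the set of $m$ independent draws from $\pi$, and define the *expected gain*
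$$\Gamma=\Gamma(U,\pi)=\mathbb E[u(U\cup S)-u(U)].$$

**Lemma B.2.** *With the convention $\rho_{ll\mid\cdot}=1$,*
$$\mathbb E\sum_{l\notin S}\pi_l\rho^2_{il\mid U\cup S}\le\frac1m\min\Big(1,\frac\Gamma{u(U)}\Big),\qquad\mathbb E\sum_{l,l'\notin S}\pi_l\pi_{l'}\rho^2_{ll'\mid U\cup S\cup\{i\}}\le\frac1m.$$

*Proof.* Let $l_1,l_2,\dots$ be independent draws, and put $S_r=\{l_1,\dots,l_r\}$.

By exchangeability, $m+1$ times the first expectation equals the expected sum of $\rho^2_{il\mid(U\cup S_{m+1})\setminus\{l\}}$ over the nodes $l$ that occur exactly once among $l_1,\dots,l_{m+1}$. This sum is at most 1 by Lemma A.1(a).

By Lemma A.1(b), the numbers $d_r=\mathbb E[u(U\cup S_r)-u(U\cup S_{r-1})]$ are nonincreasing, and the first expectation is at most $d_{m+1}/u(U)$. Since $md_{m+1}\le d_1+\dots+d_m=\Gamma$, the first inequality follows.

For the second, use $m+2$ draws. For $2\le r\le m+2$, let $S^{(r)}$ be the set of draws in positions other than 1 and $r$, and put
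$$w_r=\mathbf 1\{l_1,l_r\notin S^{(r)}\}\,\rho^2_{l_1l_r\mid U\cup S^{(r)}\cup\{i\}}.$$
Each $\mathbb Ew_r$ equals the second expectation. If $l_1$ occurs once, then $\sum_rw_r\le1$ by Lemma A.1(a). If it occurs twice, the sum is 1. If it occurs more often, the sum is 0. ∎

### B.2 Proof of Lemma 3.6

**Notation and proof idea.** Since $L,M\ge k^{40}$, we have $n\ge k^{32}$, $m\ge k^{31}$ and $R^2m+R(n+m)=o(N)$. Consequently
$$Tn=(1-o(1))N_1,\qquad Tm=o(N),\qquad T\asymp k^8L,\qquad\theta\asymp k^{-4}.\tag{6}$$
In particular, all update factors are positive. A run returns at most $Tm+M$ nodes, so $|W_i|\le2(Tm+M)=o(N)$.

Fix $j$ and $\sigma$ as in Lemma 3.6, and put
$$\lambda=(\sigma+c_0/4)/\alpha,\qquad\mu=(1+\lambda)\theta=(a+\sigma+3c_0/4)\sqrt{L/T}.$$
Then $c\le\lambda\le C$, and $\sqrt n\rho_{ij}\ge\mu$ by (6). We show that $\pi_j^{-\lambda}$ contracts at each step, up to a factor controlled by the expected gain.

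**Lemma B.3.** *Consider a step that starts from $(U,\mathcal A,\pi)$ with $j\in\mathcal A$, and let $\pi'$ be the updated weights. Averaging over $S$ and the batch,*
$$\mathbb E\big[\mathbf 1\{j\notin S\}(\pi_j/\pi_j')^\lambda\big]\le\exp\{-\lambda\theta\mu/2+o(\theta^2)+Ck^{12}\Gamma\}.$$

*Proof.* Let $\bar Y=\sum_{l\in\mathcal A\setminus S}\pi_lY_l$. If $j\in S$, define $Y_j=k$; this value does not enter $\bar Y$. The normalizing constant of the update is at most $1+\theta\bar Y$. Hence the variable in the lemma is at most
$$H=(1+\theta\bar Y)^\lambda(1+\theta Y_j)^{-\lambda}.$$
Put $\phi(y)=y-\mu y^2/2$, which is increasing on $[-k,k]$. Since $|Y_j|,|\bar Y|\le k$ and $\theta k=o(1)$, Taylor expansion gives
$$\mathbb EH\le1-\lambda\theta\,\mathbb E\phi(Y_j)+\lambda\theta\,\mathbb E\bar Y+C\theta^2k\,\mathbb E|\bar Y|+C\theta^3k^3.\tag{7}$$

*The clipped statistic.* Given $S$, (5) shows that $Y_l=\zeta_l(\sqrt n\,\tilde\rho_{il\mid U\cup S})$, where $\zeta_l(x)=\psi((g_l+x\chi)/s_l)$ is nondecreasing in $x$. Both $1/s_l-1$ and $\chi/s_l-1$ have root mean square $O(n^{-1/2})$, and $\psi$ is 1-Lipschitz. So for $0\le x\le k/2$,
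$$\big(\mathbb E(\zeta_l(x)-g_l-x)^2\big)^{1/2}\le\frac{Ck}{\sqrt n}+\big(\mathbb E(|g_l|-k/2)_+^2\big)^{1/2}\le Ck^{-15}.\tag{8}$$

*The total weight.* By symmetry, $\mathbb E\zeta_l(0)=0$. Hence $0\le\mathbb E\zeta_l(x)\le\min(k,2x)$ for $x\ge0$. Use the bound $2x$ when $\rho_{il\mid U\cup S}\le1/2$, and the bound $k$ otherwise. This gives $0\le\mathbb E[Y_l\mid S]\le3\sqrt n\,\rho_{il\mid U\cup S}$. By Cauchy–Schwarz, Lemma B.2 and $n/m\le k$,
$$0\le\Lambda:=\mathbb E\bar Y\le3\sqrt k\,\min\{1,\Gamma/u(U)\}^{1/2}.\tag{9}$$

Let $\bar Y^0=\sum_{l\notin S}\pi_l\zeta_l(0)$. Then $\bar Y-\bar Y^0$ is nonnegative and has mean $\Lambda$. By Lemmas B.1 and B.2 and Cauchy–Schwarz,
$$\mathbb E\Big(\sum_{l\notin S}\pi_lg_l\Big)^2=\mathbb E\sum_{l,l'\notin S}\pi_l\pi_{l'}\rho_{ll'\mid U\cup S\cup\{i\}}\le m^{-1/2}.$$
Together with (8), this yields $\mathbb E|\bar Y|\le\Lambda+m^{-1/4}+Ck^{-15}\le\Lambda+Ck^{-7}$. Since $\theta k^3=o(1)$, inequality (7) becomes
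$$\mathbb EH\le1-\lambda\theta\big(\mathbb E\phi(Y_j)-2\Lambda\big)+o(\theta^2).\tag{10}$$

*The weight of $j$.* Let $F(x)=\mathbb E\phi(\zeta_l(x))$, which does not depend on $l$ or $S$. It is nondecreasing and at most $\phi(k)$. By (8), $F(x)=x-\mu(1+x^2)/2+O(k^{-15})$ on $[0,k/2]$. Thus
$$F(\mu)\ge\mu/2-o(\theta)>0,\qquad F(k/2)\ge k/3.$$
Lemma A.1(b) when $j\notin S$, and the convention $Y_j=k$ when $j\in S$, give
$$\mathbb E[\phi(Y_j)\mid S]\ge F\big(\mu/\sqrt{u(U\cup S)}\big)\ge F(\mu).$$

*Comparison.* Let $u_0=2\mu^2/k^2\asymp k^{-10}$. We claim that
$$\mathbb E\phi(Y_j)-2\Lambda\ge\mu/2-o(\theta)-Ck^{16}\Gamma.\tag{11}$$

If $u(U)\ge u_0$, then (9) gives $\Lambda\le Ck^{11/2}\sqrt\Gamma\le C(k^{-5}+k^{16}\Gamma)$. As $k^{-5}=o(\theta)$, (11) follows.

If $u(U)<u_0$, Markov's inequality gives $u(U\cup S)\le2u_0$ with probability at least $1-\Gamma/u_0$. On that event $\mu/\sqrt{u(U\cup S)}\ge k/2$. Therefore
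$$\mathbb E\phi(Y_j)-2\Lambda\ge\frac k3\Big(1-\frac\Gamma{u_0}\Big)-6\sqrt k\ge\frac\mu2-Ck^{11}\Gamma,$$
which again gives (11).

Substituting (11) into (10) and using $1+x\le e^x$ proves the lemma. ∎

*Proof of Lemma 3.6.* Consider one run. Let $\Gamma_t$ be the expected gain at the start of step $t$, with $\Gamma_t=0$ if $\mathcal A$ is empty. Call the run *good* if $\sum_{t\le T}\Gamma_t\le10J$.

First condition on $\hat X$. Given the earlier draws, each $S$ still consists of $m$ independent draws from the current $\pi$. The retained set is chosen uniformly. So the expected increase of $u(U)$ in an epoch is $J^{-1}\sum_t\mathbb E[\Gamma_t\mid\hat X]$, where the sum is over the steps of that epoch. As $0<u\le1$, summing over epochs gives
$$\mathbb E\Big[\sum_{t\le T}\Gamma_t\,\Big|\,\hat X\Big]\le J.$$
Given $\hat X$, the runs are therefore independent and each is good with probability at least $0.9$. By Hoeffding's inequality, more than half are good except with probability $e^{-2(0.4)^2\cdot7L}=e^{-2.24L}$.

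Now remove the conditioning on $\hat X$. For one run, let $\mathcal F_t$ be generated by the batches and random choices made before step $t+1$. Each epoch uses fresh rows. Hence, given $\mathcal F_{t-1}$, the batch of step $t$ has i.i.d. $\mathcal N(0,\Sigma^U)$ rows and is independent of the new draws. Also, $\Gamma_t$ is $\mathcal F_{t-1}$-measurable.

Let $\mathcal A_t$ and $\pi_{j,t}$ be the values after step $t$. By Lemma B.3 there is a deterministic $\varepsilon_h=o(1)$ such that
$$\Xi_t=\mathbf 1\{j\in\mathcal A_t\}\big((p-1)\pi_{j,t}\big)^{-\lambda}\exp\Big\{t\Big(\frac{\lambda\theta\mu}2-\varepsilon_h\theta^2\Big)-Ck^{12}\sum_{r\le t}\Gamma_r\Big\}$$
is a nonnegative supermartingale with $\Xi_0=1$.

Suppose the run is good and does not return $j$. Then $j\in\mathcal A_T$, and
$$(p-1)\pi_{j,T}\le p/M\le e^{(1-\nu)L}\le e^{\alpha^2L/2}.$$
Moreover, $k^{12}\sum_t\Gamma_t\le10k^{12}T/R=O(L/k)$, while $T\theta^2=\alpha^2L$ and $T\theta\mu=(1+\lambda)\alpha^2L$. It follows that
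$$\log\Xi_T\ge\lambda^2\alpha^2L/2-o(L)=(\sigma+c_0/4)^2L/2-o(L).$$
By Markov's inequality, this event has probability at most $e^{-\sigma^2L/2-cL}$.

If $j\notin W_i$, then either some good run misses $j$, or at most half of the runs are good. Hence
$$\Pr(j\notin W_i)\le\lceil7L\rceil e^{-\sigma^2L/2-cL}+e^{-2.24L}.$$
Since $\sigma\le2$, the lemma follows after decreasing $c$. ∎

## C Proof of Theorem 3.4

Let $e=\{i,j\}$ be an edge. By Lemmas A.2 and 3.6, $\Pr(j\notin W_i)\le e^{-\sigma_e^2L/2-cL}$.

Condition on a value of $W_i$ that contains $j$. The last $N_2$ rows are independent of $W_i$, so Lemma B.1 applies with $n'=N_2-|W_i|+1=(1-o(1))N_2\ge N/10$. By Lemmas A.1(b) and A.2,
$$\sqrt{n'}\,\tilde\rho_{ij\mid W_i\setminus\{j\}}\ge(b+\sigma_e+c_0-o(1))\sqrt L.$$
So Step 2 discards $j$ with probability at most $e^{-(\sigma_e+c_0/4)^2L/2}+4e^{-4L}\le e^{-\sigma_e^2L/2-cL}$. Summing over both orientations of all edges and using (4) completes the proof. ∎

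## D Proof of Theorem 3.5

Fix $i$ and condition on $W_i=W$, where $W\supseteq\mathrm{adj}_i$. Let $Z$ consist of the columns $W$ of the last $N_2$ rows. On these rows, column $i$ equals $ZA_{Wi}$ plus an independent standard Gaussian vector. The statistic $t_{ij\mid W\setminus\{j\}}$ is the usual Student statistic of coefficient $j$ in this regression.

For $j\in W\setminus\mathrm{adj}_i$ it therefore equals $g_j/s$, where $(N_2-|W|)s^2\sim\chi^2_{N_2-|W|}$. Given $Z$, the vector $g$ is centered Gaussian. Its covariance is a principal submatrix of $\hat\Omega=N_2(Z^\top Z)^{-1}$, scaled to unit diagonal.

Let $\Omega=(\Sigma_{WW})^{-1}$. Since $|W|=o(N)$, (T3) gives $\Omega/1.1\preceq\hat\Omega\preceq\Omega/0.9$ with probability at least $1-e^{-4L}$. Lemma A.1(a) gives $\Omega\preceq2\operatorname{diag}(\Omega)$. Hence $\hat\Omega\preceq3\operatorname{diag}(\hat\Omega)$, so the covariance of $g$ has norm at most 3.

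Put $v=(b+c_0/4)\sqrt L$ and $\varphi(g)=(\sum_j(g_j-v)_+^2)^{1/2}$, a 1-Lipschitz function. We have $|W|e^{-\nu L/2}\le L\sqrt M$. Indeed, if $\nu<1$ then $|W|\le LM$ and $e^{\nu L}=M$, and if $\nu=1$ then $|W|\le e^L\le M$. Thus
$$\mathbb E[\varphi(g)^2\mid Z]\le|W|e^{-v^2/2}\le\sqrt M\,Le^{-c_0^2L/32}\le\sqrt M.$$

By (T1) and (T2), outside an event of total probability $4e^{-4L}$ we have both $\varphi(g)^2\le2\sqrt M+48L$ and $s\ge1-CM^{-1/2}$. Each $j\in B_i\setminus\mathrm{adj}_i$ then has $g_j-v\ge c_0\sqrt L/8$. Consequently
$$|B_i\setminus\mathrm{adj}_i|\le\frac{64(2\sqrt M+48L)}{c_0^2L}.$$
Take a union bound over $i$. Since $B_i\subseteq W_i$, Theorem 3.4 shows that $W_i\supseteq\mathrm{adj}_i$ for all $i$ with probability at least $1-e^{-cL}$. ∎

## E Proof of Lemma 3.7

Fix $i,j$ and condition on all other columns. After scaling, columns $i$ and $j$ are linear combinations of the columns in $D^*_{ij}$, plus vectors $\xi_i$ and $\xi_j$. Each of these two vectors is standard Gaussian, and the pair is independent of the other columns.

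Let $P$ project onto the orthogonal complement of the columns in $D_{ij}^*$. The corresponding projection for $D_{ij}^*\cup F$ is $P-P_F$, where $P_F$ is an orthogonal projection of rank at most $2f$. The two statistics in the lemma are the correlations formed from the $2\times2$ matrices
$$(\xi_x^\top P\xi_y)_{x,y\in\{i,j\}}\qquad\text{and}\qquad(\xi_x^\top P\xi_y-\xi_x^\top P_F\xi_y)_{x,y\in\{i,j\}}.$$

By (3), $P$ has rank at least $N-N/(2L)$. There are at most $e^{2fL}$ sets $F$. By (T1) and a union bound, with probability at least $1-8e^{-4L}$,
$$\|P\xi_x\|^2\ge N/2\quad\text{and}\quad\|P_F\xi_x\|^2\le CfL\qquad\text{for all }F\text{ and }x\in\{i,j\}.$$
The entries of the two matrices then differ by at most $CfL=o(N)$. So the correlations differ by at most $CfL/N\le C\delta\sqrt{L/N}$. A union bound over pairs finishes the proof. ∎

## F Proof of Theorem 4.1(b)

Here $L=\log p$, and $o(1)$ refers to the sequence in the theorem.

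**Reduction to equal strengths.** Let $r^*$ attain the maximum in $N^*(\boldsymbol\kappa)$. Put $r=\lceil r^*/2\rceil$, $\kappa=\kappa_r$ and $z=2\sqrt L+\sqrt{2\log r}$. At least $r$ entries of the profile are at least $\kappa$, so $r\kappa\le p/2$. Also
$$z^2/\kappa^2\ge(1-o(1))N^*(\boldsymbol\kappa)\ge(4-o(1))L/\kappa_1^2.$$
Since $z\le4\sqrt L$, this implies $\kappa\to0$.

An estimator can ignore samples, so we may increase $N$ to $\lfloor(1-\epsilon/2)z^2/\kappa^2\rfloor$. Then $\sqrt L\le\sqrt N\kappa\le(1-\epsilon/4)z$.

**The prior.** Fix a small $\omega\in(0,1/4)$, depending only on $\epsilon$. Take disjoint node sets $V_1,V_2$ of size $q=\lfloor p/2\rfloor$. Put $r'=\lceil rp^{-2\omega}\rceil$ and $\Delta=\lfloor\omega/\kappa\rfloor\to\infty$. For large $p$, $r'\le\min(r,\ q^2/2,\ 2p^{1-2\omega}/\kappa)$.

Let $\mathcal G$ be the set of bipartite graphs between $V_1$ and $V_2$ with $r'$ edges and maximum degree at most $\Delta$. To $G\in\mathcal G$ assign $\Theta_G=I-\kappa A_G$, where $A_G$ is the adjacency matrix. Since $\|\kappa A_G\|\le\omega$, these models belong to $\mathcal M(\boldsymbol\kappa)$.

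A uniformly random bipartite graph with $r'$ edges has a node of degree at least $\Delta$ with probability at most
$$p\binom q\Delta(r'/q^2)^\Delta\le p\Big(\frac{er'}{q\Delta}\Big)^\Delta\le p^{1-\omega\Delta}\to0.$$
So under the uniform prior on $\mathcal G$, the maximum degree is below $\Delta$ with probability tending to one. Fix such a $G$. All estimates below are uniform in this choice.

If a nonnegative matrix $P$ has entries at most $\kappa$ and row sums at most $\omega$, then $P^t$ has entries at most $\kappa\omega^{t-1}$. Hence
$$0\le(I-P)^{-1}-I-P\le2\kappa\omega\quad\text{entrywise}.\tag{12}$$

**A weak-looking edge and a strong-looking non-edge.** For $l\in V_2$, column $l$ of the data is $\hat X_l=\kappa Z_l+\xi_l$, where $Z_l=\sum_{j\in\mathrm{adj}_l}\hat X_j$. The $\xi_l$ are independent standard Gaussian vectors, independent of $\hat X_{V_1}$.

The entries of $Z_l$ have variance at most $2\Delta$, and $\Delta L/N\le\omega\kappa\to0$. By (12) and Bernstein's inequality, with probability tending to one, uniformly in $j,j'\in V_1$ and $l\in V_2$,
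$$\langle\hat X_j,\hat X_{j'}\rangle/N=\mathbf 1\{j=j'\}+o(1),\qquad-o(1)\le\langle\hat X_j,Z_l\rangle/N-\mathbf 1\{j\in\mathrm{adj}_l\}\le2\omega^2+o(1).$$

Condition on such an $\hat X_{V_1}$. The variables $g_{jl}=\langle\hat X_j,\xi_l\rangle/\sqrt N$ are then centered Gaussian, with variances $1+o(1)$ and covariances $o(1)$. By (T4) and (T2), the maximum of any fixed $w\le p^2$ of them, or of their negatives, is at least $\sqrt{2\log w}-o(\sqrt L)$ with probability tending to one.

Apply this to the non-edges, of which there are at least $q^2/2$, and to the $r'$ edges. We obtain a non-edge $e'$ and an edge $e$ with
$$g_{e'}-g_e\ge2\sqrt L+\sqrt{2\log r'}-o(\sqrt L)\ge(1-\sqrt\omega-o(1))z.$$
Writing $H_{jl}=\langle\hat X_j,\hat X_l\rangle$, we conclude that
$$H_{e'}-H_e\ge\sqrt N(1-\sqrt\omega-o(1))z-N\kappa(1+2\omega^2+o(1)).$$

**The likelihood ratio.** The graph $G'=G-e+e'$ belongs to $\mathcal G$. Let $\Sigma_t$ be the inverse of $(1-t)\Theta_G+t\Theta_{G'}$. The derivative of the log determinant along this segment is $-2\kappa((\Sigma_t)_{e'}-(\Sigma_t)_e)$. By (12), it is within $4\kappa^2\omega$ of $-2\kappa^2(2t-1)$. Integrating over $[0,1]$ gives $|\log\det\Theta_{G'}-\log\det\Theta_G|\le4\kappa^2\omega$.

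The log likelihood ratio of $G'$ to $G$ is therefore at least
$$\kappa(H_{e'}-H_e)-2N\kappa^2\omega\ge\sqrt N\kappa z\big[1-\sqrt\omega-(1+3\omega)(1-\epsilon/4)-o(1)\big].$$
For small $\omega$ the bracket is eventually at least $\epsilon/8$. The ratio is then at least $p^{\epsilon/4}$.

Thus, with probability tending to one, the true graph has posterior probability at most $p^{-\epsilon/4}$. For any estimator $\tilde G$, conditioning on the data shows that
$$\Pr\big(\tilde G=G\text{ and the posterior probability of }G\text{ is at most }p^{-\epsilon/4}\big)\le p^{-\epsilon/4}.$$
Hence $\Pr(\tilde G=G)\to0$ under the prior, uniformly over estimators. ∎
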